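\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ol}{\overline}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{Conjugation Symmetry and the Regularized Output Entropy of Random Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
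\maketitle

\begin{abstract}
We study arbitrary tensor powers of a Haar random quantum channel with output dimension $k$, whose input fills a fraction $t=T/k^2$ of the Stinespring space. Here $T>0$ is fixed, $k$ is large, and the environment is large compared to $k$. Uniformly in the number of copies, the minimum output R\'enyi entropy of order $2$ is $\log k-(4+o(1))t$ per copy, as for a single copy. The von Neumann entropy per copy lies between this value and $\log k-(2-o(1))t$. The same holds for products of copies of a fixed number of independent channels. The gain offered by a conjugate pair is therefore out of reach at every block length, once $T$ is large. In particular, for $T\geq e^9$ the regularized minimum output entropy is almost surely not additive for the channel and its conjugate. The classical capacities of their Weyl extensions are superadditive by a factor which is unbounded in $T$.
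\end{abstract}

\section{Introduction}

The additivity problem for the minimum output entropy of quantum channels was first settled by random matrices. Hayden and Winter \cite{hw} found counterexamples for the R\'enyi entropies of order larger than one, and Hastings \cite{hastings} for the von Neumann entropy. Their method has been refined many times \cite{asw,bcn16,wang}. It plays two facts against each other: every output of a random channel $\Phi$ is very mixed, whereas $\Phi\otimes\ol\Phi$ maps the Bell state to a state with one large eigenvalue.

Collins and Nechita \cite{cn} compared the Bell output of a conjugate pair with that of two independent channels, and asked whether the conjugation symmetry is really needed to violate additivity. The version of this question that matters for communication concerns the regularized entropy
\[H^{\rm reg}(\Phi)=\lim_{r\to\infty}\frac1r H^{\min}(\Phi^{\otimes r}).\]
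Can many copies of a generic channel do what a conjugate pair does? There is no obvious obstruction, since the $(m-1)$-th exterior power of an $m\times m$ unitary matrix is its conjugate, up to a phase.

The difficulty lies in the order of the limits: the channel is drawn first, and $r$ may then be much larger than its dimensions. Free probability deals with the opposite order. Bounds valid for all $r$ were obtained from partial transposes by Montanaro \cite{montanaro} and by Fukuda and Nechita \cite{fn}. More recently, Guo, Yao and Zhou \cite{gyz} obtained such bounds from the exact multiplicativity of conjugate pairs. All these bounds are unchanged when one factor is conjugated. They must therefore leave room for the Bell state, and cannot answer the question.

We answer it for channels with output dimension $k$ and relative input dimension $t=T/k^2$, where $T$ is fixed, $k$ is large, and the dimension of the environment tends to infinity. Almost surely, \emph{for all $r$ simultaneously},
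\[H^{\min}(\Phi^{\otimes r})\geq H_2^{\min}(\Phi^{\otimes r})\geq r\big(\log k-(4+o(1))t\big),\]
where $o(1)$ refers to $k\to\infty$. The bound persists if the factors are taken from a fixed number of independent channels. It is sharp for the R\'enyi entropy $H_2$. For the von Neumann entropy it gives the distance to $\log k$ within a factor $2$. The Bell state, on the other hand, gives $H^{\min}(\Phi\otimes\ol\Phi)\leq2\log k-(\log T-1)t$. Hence, for $T\geq e^9$,
\[H^{\rm reg}(\Phi\otimes\ol\Phi)<H^{\rm reg}(\Phi)+H^{\rm reg}(\ol\Phi).\]

Nonadditivity of regularized quantities is already known in the commuting-operator setting \cite{cy}, and for specially designed finite-dimensional examples (see the work of Wang reviewed in \cite[Section 1.5]{gyz}). We claim no priority for the phenomenon itself. The point here is that it occurs for the original Haar model, and that complex conjugation alone produces it.

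The main tool is a deterministic local-to-global theorem: for very noisy channels, a condition on \emph{two} copies controls \emph{any} number of copies. This is special to the noisy regime, since in general additivity can first fail at an arbitrarily high tensor power \cite[Section 1.5]{gyz}.

The plan is as follows. Section \ref{sec:review} recalls what we need about random channels and encodes their outputs as polynomials. In Section \ref{sec:quad} we show that the two-copy condition bounds all quadratic observables. Section \ref{sec:entropy} contains an entropy inequality for polynomials without linear or quadratic structure. These results are combined in Section \ref{sec:growth} to give the local-to-global theorem. The consequences for entropies and capacities are drawn in Section \ref{sec:final}.

\section{Studying tensor powers of random quantum channels: techniques and first estimates}\label{sec:review}

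\subsection{The random model}

Fix $T>0$ and an integer $k\geq2$ such that $t=T/k^2\leq1/4$. For each $n$, put $m=\lfloor tkn\rfloor$, let $V:\C^m\to\C^k\otimes\C^n$ be a Haar distributed isometry, and define
\[\Phi:\M_m(\C)\to\M_k(\C),\qquad \Phi(X)=\trace_n(VXV^*).\]
The channel $\ol\Phi$ is defined by $\ol V$. Note that $T\sim mk/n$ is the size of the Choi matrix divided by the number of Kraus operators. Logarithms are natural, $H$ is the von Neumann entropy, and $H_2(\rho)=-\log\trace\rho^2\leq H(\rho)$. We recall two known facts.

\begin{theorem}\label{thm:known}
Almost surely, as $n\to\infty$:
\begin{enumerate}
\item \textup{\cite{bcn12,cm}} For every Hermitian $A\in\M_k(\C)$, $\|V^*(A\otimes I)V\|\to\|PAP\|$, where $P$ is a projection of trace $t$, free from $(\M_k(\C),k^{-1}\trace)$. For a projection $A$ of rank one, the limit is $\big(\sqrt{t(1-1/k)}+\sqrt{(1-t)/k}\big)^2$.
\item \textup{\cite{cn1}} The spectrum of the image of the Bell state under $\Phi\otimes\ol\Phi$ converges to $t+(1-t)/k^2$, with multiplicity one, and $(1-t)/k^2$, with multiplicity $k^2-1$.
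\end{enumerate}
\end{theorem}

\subsection{Gaussian norms of polynomials}

Let $f$ be a polynomial in finitely many complex variables and $z$ a standard complex Gaussian vector. For $\sigma>0$ and an integer $p\geq1$, put
\[\|f\|_{\sigma,p}=\big(\E|f(\sqrt\sigma z)|^{2p}\big)^{1/2p}.\]
Since the monomials of $f^p$ are orthogonal, $\log\|f\|_{\sigma,p}$ is a nondecreasing convex function of $\log\sigma$. Setting some variables to zero, or taking a homogeneous component, is an average over rotations, and so does not increase these norms.

If $G$ is a polynomial in $p$ groups of variables, then $G(z,\dots,z)$ is the conditional expectation of $G(\sqrt p\,z^1,\dots,\sqrt p\,z^p)$ given $p^{-1/2}\sum z^i=z$. Therefore
\begin{equation}\label{eq:diag}
\|G(z,\dots,z)\|_{\sigma,1}\leq\|G\|_{p\sigma,1},\qquad\text{and in particular}\qquad\|f\|_{\sigma,p}\leq\|f\|_{p\sigma,1}.
\end{equation}
The second inequality is a case of Janson's hypercontractivity \cite{janson}.

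\subsection{Correlation polynomials}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $u\cdot S=\sum_au_aS_a$.

\begin{definition}
A \emph{$(K,\kappa)$-family} is a set $\F$ of $K$-tuples of Hermitian matrices such that, for all $S,S'\in\F$, including $S=S'$,
\begin{align}
\|u\cdot S\|&\leq|u|&&\text{for all }u\in\R^K,\label{eq:F1}\\
\Big\|\sum_{a,b}c_{ab}S_a\otimes S'_b\Big\|&\leq\kappa\sqrt K\,\|c\|_2&&\text{for all }c\in\M_K(\R).\label{eq:F2}
\end{align}
\end{definition}

If $\kappa$ is small, \eqref{eq:F2} forbids the Bell phenomenon, in which $\sum_aS_a\otimes\ol{S_a}$ has an eigenvalue of order $K$. By \eqref{eq:F1}, for unit vectors $\phi,\psi$, also in the presence of an additional tensor factor,
\begin{equation}\label{eq:two}
\|S_a\|\leq1,\qquad\sum_a|\la\phi,S_a\psi\ra|^2\leq2.
\end{equation}

Attach a tuple $S^x\in\F$ to each \emph{site} $x\in\{1,\dots,r\}$, acting on its own tensor factor. For $a\in\{0,\dots,K\}^r$ let $S_a=\bigotimes_xS^x_{a_x}$, with $S^x_0=I$. Let $\supp a=\{x:a_x\neq0\}$ and $|a|=|\supp a|$. We denote by $\CC_r$ the set of all polynomials
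\[f(z)=\Big\la\phi,\bigotimes_{x=1}^r\big(I+K^{-1/2}z_x\cdot S^x\big)\psi\Big\ra=\sum_af_az^a,\qquad f_a=K^{-|a|/2}\la\phi,S_a\psi\ra,\]
where $z\in(\C^K)^r$ and $\|\phi\|,\|\psi\|\leq1$. Throughout, $N=r/K$, and
\[g_K(\sigma,p)=\sup_{r\geq1}\ \sup_{f\in\CC_r}\ \frac1N\log\|f\|_{\sigma,p}^2.\]

Our first estimate rests on the following result of Guo, Yao and Zhou, who report that it was found independently by Nilsson. For $M\geq0$ on a bipartite space, let $h_{\rm sep}(M)$ be the largest expectation of $M$ in a product state.

\begin{theorem}[{\cite[Theorem 1]{gyz}}]\label{thm:gyz}
For bipartite operators $M_x\geq0$, with tensor factors grouped by party, $h_{\rm sep}(\bigotimes_xM_x)^2\leq\prod_xh_{\rm sep}(M_x\otimes\ol{M_x})$.
\end{theorem}

\begin{proposition}
For $f\in\CC_r$ and weights $\sigma_x>0$,
\begin{equation}\label{eq:apriori}
\sum_a|f_a|^2\prod_{x\in\supp a}\sigma_x\leq\exp\Big(\frac1K\sum_x(2\sigma_x+\sigma_x^2)\Big).
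\end{equation}
In particular, $0\leq g_K(\sigma,p)\leq g_K(p\sigma,1)\leq2p\sigma+p^2\sigma^2$.
\end{proposition}
\begin{proof}
View matrices $A_i$ as bipartite vectors. Then $h_{\rm sep}(\sum_i|A_i\ra\la A_i|)$ is the maximum of $\sum_i|\la\phi,A_i\psi\ra|^2$ over unit vectors. Define $M_x$ in this way from the matrices $I$ and $(\sigma_x/K)^{1/2}S^x_a$. By \eqref{eq:two}, $h_{\rm sep}(M_x\otimes\ol{M_x})\leq1+4\sigma_x/K+2K(\sigma_x/K)^2$. Theorem \ref{thm:gyz} gives \eqref{eq:apriori}, and \eqref{eq:diag} gives the rest.
\end{proof}

The quadratic term in \eqref{eq:apriori} is the contribution of Bell pairs. Our goal is to remove it when $\kappa$ is small.

\subsection{Application: Haar random channels}

Let $K=k^2-1$, and let $W_1,\dots,W_K$ be traceless Hermitian $k\times k$ matrices with $\trace W_aW_b=k\delta_{ab}$. We identify $W_a$ with $W_a\otimes I_n$.

\begin{proposition}\label{prop:haar}
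Let $T,\eps>0$ and let $k$ be large enough in terms of $T,\eps$. Given a fixed number of independent Haar isometries $V$, almost surely for all large $n$, the tuples
\[S_a=\frac{V^*W_aV}{(2+\eps)\sqrt t},\qquad1\leq a\leq K,\]
form a $(K,C_T/\sqrt K)$-family, where $C_T$ depends only on $T$.
\end{proposition}
\begin{proof}
By a net argument in fixed dimension, it suffices to treat one unit vector $u$ and one matrix $c$ with $\|c\|_2=1$. The value of $C_T$ may change from line to line.

Let $A=u\cdot W$, so that $\|A\|\leq\sqrt k$, and let $q=\lfloor1/t\rfloor$. The norm $\|PAP\|$ increases with the trace of $P$. When this trace is $1/q$, the compression $qPAP$ is distributed as a sum of $q$ free copies of $A$ \cite[Lecture 14]{ns}. Voiculescu's inequality \cite{voiculescu} bounds the norm of such a sum by $\|A\|+2\sqrt q$, since $A$ is centered with variance $1$. Hence $\|PAP\|\leq2/\sqrt q+\sqrt k/q$, which is less than $(2+\eps)\sqrt t$ for large $k$. Theorem \ref{thm:known} gives \eqref{eq:F1}.

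For \eqref{eq:F2}, write $V=G(G^*G)^{-1/2}$, where $G$ is a $kn\times m$ matrix of independent complex Gaussians of variance $1/(kn)$. The extreme singular values of $G$ tend to $1\pm\sqrt t$. Put
\[\Theta(G_1,G_2,G_3,G_4)=\sum_{a,b}c_{ab}\,G_1^*W_aG_2\otimes G_3^*W_bG_4.\]
We must show that $\limsup_n\|\Theta(G,G,G',G')\|\leq C_Tt$, when $G'$ is equal to $G$ or independent of it. This norm is Lipschitz on the set $\|G\|,\|G'\|\leq3$, with a constant depending only on $k$. By Gaussian concentration and the Borel--Cantelli lemma, it is enough to bound its expectation.

First let $G_1,\dots,G_4$ be independent copies of $G$. We claim that, for large $n$ and all deterministic $m\times m$ matrices $B_a$,
\begin{equation}\label{eq:ht}
\E\Big\|\sum_aG_1^*W_aG_2\otimes B_a\Big\|^2\leq C_T\,t\sum_a\|B_a\|^2.
\end{equation}
Stack the matrices $G_1^*W_a$ into a single matrix $R$. Then $R^*R\leq kI_k\otimes\trace_k(G_1G_1^*)$. The partial trace is a Wishart matrix, and so $\limsup\E\|R\|^2\leq(1+\sqrt T)^2$. Given $G_1$, the covariance of $RG_2$ is at most $\|R\|^2/(kn)$ times the identity. By Jensen's inequality, we may replace $G_1^*W_aG_2$ with $\|R\|\sqrt t\,\Gamma_a$, where the $\Gamma_a$ are independent $m\times m$ Ginibre matrices of variance $1/m$. For $X=\sum_a\Gamma_a\otimes B_a$, all coefficients in Wick's formula are nonnegative. Thus, as in \cite{ht},
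\[\E\trace(X^*X)^j\leq m\Big(\sum_a\|B_a\|^2\Big)^j\,\E\trace(\Gamma_1^*\Gamma_1)^j.\]
Taking $j=\lceil\log m\rceil$ proves \eqref{eq:ht}. Apply it with $B_a=\sum_bc_{ab}G_3^*W_bG_4$, and again with scalar coefficients to estimate $\E\|B_a\|^2$. This gives $\E\|\Theta(G_1,\dots,G_4)\|\leq C_Tt$.

If $G'=G$, realize $G$ as $(G_1+\dots+G_4)/2$ and write $G_i=G/2+D_i$, with the $D_i$ independent of $G$. By Wick's formula, $\E[\Theta(G_1,\dots,G_4)\,|\,G]$ equals $\Theta(G,G,G,G)/16$ plus terms in which the $D_i$ are paired. The pairings $(1,2)$ and $(3,4)$ vanish because $\trace W_a=0$. The pairings $(1,3)$ and $(2,4)$ vanish because the Gaussians are circular; this is the step which fails for $G'=\ol G$. Finally, $\E[D_1^*\otimes D_4]$ and $\E[D_2\otimes D_3^*]$ are flip operators multiplied by $-1/(4kn)$. The remaining terms thus have expected norm $O_k(1/n)$, and Jensen's inequality concludes. If $G'$ is independent of $G$, use $G=(G_1+G_2)/\sqrt2$ and $G'=(G_3+G_4)/\sqrt2$; only the pairings $(1,2)$ and $(3,4)$ occur.
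\end{proof}

\section{Quadratic observables on arbitrarily many sites}\label{sec:quad}

For a complex $rK\times rK$ matrix $Q$, define
\[Q(S)=\sum_{x\neq y}\sum_{a,b}Q_{xa,yb}S^x_aS^y_b,\qquad Q(\partial)=\sum_{i,j}Q_{ij}\partial_i\partial_j.\]
Condition \eqref{eq:F2} controls a site which interacts with few others. When it interacts weakly with many others, the fields it feels almost commute. We then measure them jointly with a von Neumann pointer, and use \eqref{eq:F1}.

\begin{proposition}\label{prop:quad}
For a $(K,\kappa)$-family with $\lambda:=(\kappa+K^{-1/2})^{-1/4}\geq1$, and for all $r$ and $Q$,
\[\|Q(S)\|\leq2r\|Q\|+22\lambda^{-1}\sqrt{Kr}\,\|Q\|_2.\]
\end{proposition}
\begin{proof}
Let $M$ be the supremum of $\|Q(S)\|$ over real symmetric $Q$ with $\|Q\|\leq1$ and $\|Q\|_2\leq w$. By symmetrizing, separating real and imaginary parts, and scaling, it suffices to prove $M\leq r+11\sqrt{Kr}\,w/\lambda$.

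Fix such a $Q$, a unit vector $\psi$ and a site $x$. For all $y$, including $y=x$, put
\[L^y_a=\sum_bQ_{xa,yb}S^y_b,\qquad q_y=\|Q_{xy}\|_2,\qquad s_x^2=\sum_yq_y^2,\qquad\rho_x^2=\sum_a\Big\|\sum_yL_a^y\psi\Big\|^2,\]
where $Q_{xy}$ is the $(x,y)$ block of $Q$. By \eqref{eq:F1}, $\sum_a\|L_a^y\|^2\leq q_y^2$. We claim that
\begin{equation}\label{eq:row}
\Big|\sum_{y\neq x}\sum_a\la\psi,S_a^xL_a^y\psi\ra\Big|\leq\rho_x+\tfrac92\sqrt K\,s_x/\lambda.
\end{equation}
We may assume $s_x>0$. Call $y\neq x$ \emph{heavy} if $q_y>s_x/\lambda^3$, and \emph{light} otherwise. The heavy $q_y$ have sum at most $\lambda^3s_x$. By \eqref{eq:F2}, heavy sites contribute at most $\kappa\sqrt K\lambda^3s_x$.

Let $L_a$ be the sum of $L_a^y$ over light sites. Let $\xi\in\R^K$ have independent centered Gaussian entries of standard deviation $\beta=\lambda/s_x$, and let $\gamma$ be its density. Define
\[\Psi(\xi)=\gamma(\xi)^{1/2}e^{i\xi\cdot L}\psi,\qquad\tilde L_a=\int_0^1e^{-i\theta\xi\cdot L}L_ae^{i\theta\xi\cdot L}\,d\theta.\]
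Then $-i\partial_a\Psi=\gamma^{1/2}e^{i\xi\cdot L}(i\xi_a/2\beta^2+\tilde L_a)\psi$. The Fourier transform in $\xi$ and \eqref{eq:F1} give $|\sum_a\la\Psi,S_a^x\partial_a\Psi\ra|\leq(\sum_a\|\partial_a\Psi\|^2)^{1/2}$. Since $S_a^x$ commutes with $L$, this implies
\[\Big|\sum_a\la\psi,S_a^x\,\E\tilde L_a\,\psi\ra\Big|\leq\frac{\sqrt K}{2\beta}+\Big(\sum_a\E\|\tilde L_a\psi\|^2\Big)^{1/2}.\]
Different sites commute, so $\tilde L_a=\sum_y\tilde L_a^y$, where $\tilde L^y_a$ is built from $L^y$ alone. Taylor's formula and $\E\xi=0$ give
\[\|\tilde L_a^y-L_a^y\|\leq\|L_a^y\|\,\|\xi\cdot L^y\|,\qquad\|\E\tilde L_a^y-L_a^y\|\leq\|L_a^y\|\,\E\|\xi\cdot L^y\|^2,\]
and $\E\|\xi\cdot L^y\|^2\leq\beta^2q_y^2$ by \eqref{eq:F1}. Removing the tildes thus costs at most $\sqrt K\beta^2\sum_{\rm light}q_y^3\leq\sqrt Ks_x/\lambda$ on the left, and $\beta s_x^2=\lambda s_x$ on the right. Also, $(\sum_a\|L_a\psi\|^2)^{1/2}\leq\rho_x+(\lambda^3+1)s_x$. The left-hand side of \eqref{eq:row} is therefore at most
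\[\rho_x+s_x\big(\kappa\sqrt K\lambda^3+\lambda^3+\lambda+1+\tfrac32\sqrt K/\lambda\big),\]
and \eqref{eq:row} follows from the definition of $\lambda$.

The matrix $Q^2$ satisfies the same constraints as $Q$, so $\sum_x\rho_x^2\leq\la\psi,(Q^2)(S)\psi\ra+w^2\leq M+w^2$. Summing \eqref{eq:row} over $x$, and using $\lambda\leq\sqrt K$, we obtain
\[M\leq\sqrt{r(M+w^2)}+\tfrac92\sqrt{Kr}\,w/\lambda\leq\tfrac12(r+M)+\tfrac{11}2\sqrt{Kr}\,w/\lambda.\qedhere\]
\end{proof}

\begin{proposition}\label{prop:deriv}
Fix $R>0$, and let $K$ be large and $\kappa$ small in terms of $R$. If $f\in\CC_r$, $\|Q\|\leq1$ and $\|Q\|_2^2\leq RN$, then for all $j\geq1$ and $\sigma>0$,
\[\|Q(\partial)^jf\|_{\sigma,1}\leq(64N)^j\exp\big(\tfrac12Ng_K(4\sigma,1)\big).\]
\end{proposition}
\begin{proof}
By Proposition \ref{prop:quad}, $\|Q(S)\|\leq4r$ for all such $Q$. For a uniformly random set $J$ of sites,
\[f(u+z)=\E_J\Big\la\phi,\bigotimes_{x\in J}(I+2K^{-1/2}u_x\cdot S^x)\bigotimes_{x\notin J}(I+2K^{-1/2}z_x\cdot S^x)\psi\Big\ra.\]
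Apply $Q(\partial)^j$ in the variable $u$, at $u=0$. The first product becomes $(4/K)^j$ times the part of the expansion of $Q(S)^j$ in which the $2j$ sites are distinct and belong to $J$.

We isolate this part with a Riesz product. Let $\omega_x=0$ for $x\notin J$. For $x\in J$, let $\omega_x=2e^{i\theta_x}$, where the $\theta_x$ are independent with density $(1+\cos\theta)/2\pi$. Then $\E\omega_x=1$ and $\E\omega_x^l=0$ for $l\geq2$. Viewing $\omega$ as a diagonal matrix, the part in question is $\E[(\omega Q\omega)(S)^j]$, which has norm at most $(16r)^j$. Absorb this operator into $\psi$. What remains is at most $(64N)^j$ times an element of $\CC_r$, evaluated at $2z$ with some variables set to zero.
\end{proof}

\section{Entropy statistics for polynomials without quadratic structure}\label{sec:entropy}

This section does not involve channels. Let $F$ be a polynomial with $\|F\|_{1,1}=1$. Let $(B_\tau)_{0\leq\tau\leq1}$ be a standard complex Brownian motion under $\P_0$, and put $\P=|F(B_1)|^2\,\P_0$. Expectations without a subscript refer to $\P$. The relative density and the relative entropy of $B_\tau$ are
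\[\rho_\tau(b)=\E_0|F(b+B_{1-\tau})|^2,\qquad h(\tau)=\E\log\rho_\tau(B_\tau).\]
For $\tau<1$, define the vector $v_\tau=(\partial_i\log\rho_\tau)_i$, and the matrices $A=(\partial_jv_{\tau,i})$ and $D=(\ol\partial_jv_{\tau,i})$.

Under $\P$, $B$ is a F\"ollmer process; see \cite{lehec,els}. It has drift $\ol{v_\tau(B_\tau)}$, the process $v_\tau(B_\tau)$ is a martingale, and It\^o's formula gives
\begin{equation}\label{eq:ito}
h'(\tau)=\E|v_\tau(B_\tau)|^2,\qquad h''(\tau)=\E\big[\|A(B_\tau)\|_2^2+\|D(B_\tau)\|_2^2\big].
\end{equation}
(All integrands are bounded for $\tau$ away from $1$, by \eqref{eq:number} below.) Thus $h$ is convex, $h(0)=0$, and $(1-\tau)h'(\tau)\leq h(1)$.

The change of measure does not affect Brownian bridges. An increment of length $s$ has the law of $B_s$. Two increments over disjoint intervals of lengths $s,s'$ have mutual information $h(s+s')-h(s)-h(s')$.

\begin{proposition}\label{prop:compare}
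If $F(z)=f(\sqrt\sigma z)^p/\|f\|_{\sigma,p}^p$, then for $0<\tau<1$ and every integer $p'\geq1$,
\[\log\|f\|^2_{\sigma,p}+\frac{h(1)}p\leq\log\|f\|^2_{\sigma/\tau,p'}+\frac{h(\tau)}{p'}.\]
\end{proposition}
\begin{proof}
The left-hand side equals $\E\log|f(\sqrt\sigma B_1)|^2$. The vector $B_\tau/\tau-B_1$ is circular Gaussian and independent of $B_1$. By plurisubharmonicity, the left-hand side is at most $\E\log|f(\sqrt\sigma B_\tau/\tau)|^2$. Now use $\E X\leq h(\tau)+\log\E_0e^X$ with $X=p'\log|f(\sqrt\sigma B_\tau/\tau)|^2$.
\end{proof}

Convexity gives $h(\tau)\leq\tau h(1)$, with equality for exponentials of linear forms. For exponentials of small quadratic forms, $h$ is approximately quadratic. The main result of this section says that $h$ decays cubically once these two examples are excluded. Its last step is a Gaussian analogue of the spectral argument for intersecting families \cite{friedgut}.

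\begin{theorem}\label{thm:cubic}
For $0<\tau\leq1/16$ and $\eps>0$ there is $\delta>0$ with the following property, in any number of variables. Let $d\geq1/\delta$, $\deg F\leq d$ and $\|F\|_{1,1}=1$. Assume that
\begin{equation}\label{eq:hyp}
\|Q(\partial)^jF\|_{1,1}\leq e^d(\delta d)^j\qquad\text{whenever }j\geq1,\ \|Q\|\leq1,\ \|Q\|_2^2\leq d.
\end{equation}
Then $h(\tau)\leq64\tau^3h(1)+\eps d$.
\end{theorem}
\begin{proof}
Here $o(d)$ denotes a quantity whose ratio to $d$ tends to $0$ as $\delta\to0$, uniformly in $F$, with the other parameters fixed. A matrix $Q$ as in \eqref{eq:hyp} is called admissible; we may always symmetrize it.

\emph{Step 1: pointwise bounds.} For a time $s<1$ and a point $b$, put
\[\la G,G'\ra_b=\rho_s(b)^{-1}\,\E_0\big[(\ol GG')(b+B_{1-s})\big].\]
For this inner product, $\partial_i^*$ is multiplication by $(z_i-b_i)/(1-s)$, and $\|F\|_b=1$. Writing $v=v_s(b)$, we have
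\begin{equation}\label{eq:number}
\begin{gathered}
v_i=\la F,\partial_iF\ra_b,\qquad A_{ij}+v_iv_j=\la F,\partial_i\partial_jF\ra_b,\qquad D_{ij}+v_i\ol{v_j}=\la\partial_jF,\partial_iF\ra_b,\\
\sum_i\|\partial_iG\|_b^2\leq\frac{\deg G}{1-s}\|G\|_b^2.
\end{gathered}
\end{equation}
From now on $s\leq1/2$. Then $D\geq0$ and $\trace D+|v|^2\leq2d$. A unitary change of variables diagonalizes a symmetric $Q$, and $\|\partial_i^*F\|_b\leq\|\partial_iF\|_b+\sqrt2$. Hence
\begin{equation}\label{eq:Abound}
\Big|\sum_{i,j}Q_{ij}A_{ij}\Big|\leq4d\|Q\|+2\sqrt d\,\|Q\|_2.
\end{equation}
For $0<\eta<1$, split $A=A^>+A^\leq$ and $D=D^>+D^\leq$ according to whether the singular values exceed $\eta$. Test \eqref{eq:Abound} against the conjugates of $A^\leq$ and of the partial isometry of $A^>$. We find
\begin{equation}\label{eq:ranks}
\|A^\leq\|_2\leq4\sqrt d,\qquad\operatorname{rank}A^>\leq12d/\eta^2,\qquad\operatorname{rank}D^>\leq2d/\eta.
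\end{equation}

By \eqref{eq:ito}, $h'(1/2)\leq2d$. We may thus fix $s\in[\tau,2\tau]$ such that $h''(s)\leq2d/\tau$. Put $b=B_s$.

\emph{Step 2: tail bounds.} Let $X=Q(\partial)$, with $Q$ admissible. The commutation relations and \eqref{eq:number} give, for $\deg G\leq d$,
\[\|X^*G\|_b^2\leq\|XG\|_b^2+(16d\|Q\|^2+8\|Q\|_2^2)\|G\|_b^2\leq\|XG\|_b^2+24d\|G\|_b^2.\]
Put $n_j=\|X^jF\|_b^2=\la X^*X^jF,X^{j-1}F\ra_b$. By the Cauchy--Schwarz inequality,
\[n_{j+1}/n_j\geq n_j/n_{j-1}-24d.\]
If $n_1\geq\zeta^2d^2$, it follows that $n_j\geq(\zeta^2d^2/2)^j$ for $j=\lceil\zeta^2d/48\rceil$. Since $\E n_j=\|X^jF\|_{1,1}^2$, Markov's inequality and \eqref{eq:hyp} show that, for any fixed $\zeta,M>0$ and small $\delta$,
\begin{equation}\label{eq:tail}
\P\big(\|Q(\partial)F\|_b\geq\zeta d\big)\leq e^{2d}(2\delta^2/\zeta^2)^j\leq e^{-Md}.
\end{equation}
For a unit vector $u$, the same Cauchy--Schwarz argument applied to $u\cdot\partial$ gives
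\[|u\cdot v(b)|^2\leq\|(u\cdot\partial)F\|_b^2\leq\|(u\cdot\partial)^2F\|_b+2.\]
Apply \eqref{eq:tail} to $Q=uu^T$, with $u$ in a $\frac12$-net. For a projection $\Pi$ of rank at most $Ld$, we get
\begin{equation}\label{eq:tail2}
\P\big(|\Pi v(b)|^2\geq4\zeta d+8\big)\leq5^{2Ld}e^{-Md}.
\end{equation}

Let $b'=B_{2s}-B_s$. The mutual information of $b$ and $b'$ is at most $h(1/2)\leq d$. By data processing, an event of probability at most $e^{-Md}$ under the product of their laws has probability at most $2/M$ under $\P$. Since $\zeta$ and $M$ are arbitrary, we may let $Q$ and $\Pi$ depend on $b'$. For admissible $Q(b')$, and projections $\Pi(b')$ of rank at most $Ld$ with $L$ fixed, we obtain
\begin{equation}\label{eq:adaptive}
\frac{\|Q(b')(\partial)F\|_b}d\to0\ \text{ in probability},\qquad\E|\Pi(b')v(b)|^2=o(d).
\end{equation}
The second statement uses $|v|^2\leq2d$.

\emph{Step 3: correlations between the two increments.} Let $c=B_{1/2}$. Then $b=2sc+\xi$ and $b'=2sc+\xi'$, where $(\xi,\xi')$ is circular Gaussian and independent of $c$. The coordinates have variance $\nu=s(1-2s)$ and correlation $\theta_0=-2s/(1-2s)$. Note that $|\theta_0|\leq16\tau/3\leq1/3$.

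Expand $\xi\mapsto v(2sc+\xi)$ in Wiener chaos. Let $e_j$ be the squared norm of the $j$-th component, averaged over $c$, and put $\Delta(\theta)=\sum_je_j\theta^j$. Then $\Delta(1)=h'(s)$, and Mehler's formula gives
\[\Delta(\theta_0)=\re\E\la v(b'),v(b)\ra,\qquad\Delta'(\theta_0)=\nu\re\E\big[\la A(b'),A(b)\ra+\la D(b'),D(b)\ra\big].\]
We claim that both are $o(d)$. For the first, use \eqref{eq:adaptive} with the projection onto $v(b')$.

For the second, split $A(b')$ and $D(b')$ as in Step 1. We have $|\la D^\leq(b'),D(b)\ra|\leq2\eta d$. By \eqref{eq:ranks}, $Q(b')=\ol{A^\leq(b')}/4$ is admissible. By \eqref{eq:number} and \eqref{eq:Abound},
\[|\la A^\leq(b'),A(b)\ra|\leq\min\big(12d,\ 4\|Q(b')(\partial)F\|_b+2\eta d\big),\]
whose expectation is at most $2\eta d+o(d)$.

It remains to treat the large singular values. Given $(c,b')$, the vector $\omega=b-\E[b\,|\,c,b']$ is circular Gaussian of variance $\nu'=\nu(1-\theta_0^2)$. Gaussian integration by parts yields
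\[\E\big[\la A^>(b'),A(b)\ra+\la D^>(b'),D(b)\ra\big]=\frac1{\nu'}\E\big\la A^>(b')\omega+D^>(b')\ol\omega,\ v(b)\big\ra.\]
Let $\Pi(b')$ project onto the sum of the ranges of $A^>(b')$ and $D^>(b')$. By \eqref{eq:ito}, the right-hand side has modulus at most $\big(h''(s)\,\E|\Pi(b')v(b)|^2/\nu'\big)^{1/2}$. This is $o(d)$ by \eqref{eq:ranks} and \eqref{eq:adaptive}. As $\eta$ is arbitrary, the claim follows.

\emph{Step 4: conclusion.} Since $|\theta_0|\leq1/3$,
\[e_0=\Delta(\theta_0)-\theta_0\Delta'(\theta_0)+\sum_{j\geq2}(j-1)e_j\theta_0^j\leq\theta_0^2h'(s)+o(d).\]
By the martingale property,
\[h'(s)=\E\big\la\E[v_s(b)\,|\,c],\,v_{1/2}(c)\big\ra\leq\sqrt{e_0\,h'(1/2)}.\]
Together, these give $h'(s)\leq\theta_0^2h'(1/2)+o(d)\leq64\tau^2h(1)+o(d)$. Finally, $h(\tau)\leq\tau h'(s)$.
\end{proof}

\section{From two copies to arbitrarily many}\label{sec:growth}

Consider a sequence of $(K,\kappa)$-families with $K\to\infty$ and $\kappa\to0$. In this section, $o(\cdot)$ and $O(\cdot)$ refer to this sequence. The functions $g_K(\cdot,p)$ are convex in $\log\sigma$ and locally uniformly bounded. After passing to a subsequence, they converge locally uniformly on $(0,\infty)$ to continuous functions $g(\cdot,p)$. We write $g(\sigma)=g(\sigma,1)$, and our aim is to prove $g(\sigma)\leq\sigma$.

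A sequence $f\in\CC_r$ is called \emph{optimal for $(\sigma,p)$} if $N\geq K$ and $\log\|f\|^2_{\sigma,p}=(g(\sigma,p)+o(1))N$. Such sequences exist, since tensor powers of $f$ increase $r$ without changing $N^{-1}\log\|f\|_{\sigma,p}^2$.

The first ingredient comes from the identity $\|X\|^p=\|X^p\|$ for Hermitian $X$. The $p$ factors rarely act on a common site, so that they multiply almost like polynomials.

\begin{proposition}\label{prop:power}
For all $\sigma,\mu>0$ and all integers $p\geq1$,
\[2g(\sigma)\leq g(\sigma^2/\mu,p)+g(\mu)/p.\]
\end{proposition}
\begin{proof}
Let $f$ be optimal for $(\sigma,1)$, and put $Z=\|f\|_{\sigma,1}^2=\sum_a\sigma^{|a|}|f_a|^2$. Choose $Y_a=\sigma^{|a|}\re f_a$ for all $a$, or $Y_a=\sigma^{|a|}\operatorname{Im}f_a$ for all $a$, so that $|\sum_aY_af_a|\geq Z/2$. Then
\[X=\sum_aY_aK^{-|a|/2}S_a\]
is Hermitian and $\|X\|\geq Z/2$. The polynomial $Y(z)=\sum_aY_az^a$ satisfies $\|Y\|_{\lambda,p}\leq\|f\|_{\sigma^2\lambda,p}$ for all $\lambda>0$.

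Expand $X^p$ as a sum over tuples $(a^1,\dots,a^p)$. Each site carries a word $(a^1_x,\dots,a^p_x)$, which we call a \emph{collision} if it has at least two nonzero letters. The \emph{pattern} $\omega$ of a tuple records the whole word at collision sites. At other sites it records only the nonzero letter, if there is one, and forgets its position. Let $\ell(\omega)$ be the number of collisions, $s(\omega)$ the number of sites with a single letter, and $|\omega|$ the total number of nonzero letters. Then
\[X^p=\sum_\omega c_\omega K^{-|\omega|/2}S_\omega,\]
where $S_\omega$ is the corresponding product of matrices, and $c_\omega$ is the sum of $\prod_iY_{a^i}$ over the tuples with pattern $\omega$.

Fix $0<\delta<1$ and put $\vartheta=2^{-p-1}\delta$. Let $\chi$ be a unit eigenvector of $X$ whose eigenvalue has maximal modulus. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
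(Z/2)^{2p}\leq\Sigma(1/\vartheta)\,\Sigma',
\end{equation}
where
\[\Sigma(u)=\sum_\omega|c_\omega|^2\mu^{-s(\omega)}u^{\ell(\omega)},\qquad\Sigma'=\sum_\omega\mu^{s(\omega)}\vartheta^{\ell(\omega)}K^{-|\omega|}|\la\chi,S_\omega\chi\ra|^2.\]

\emph{The sum $\Sigma'$.} It is the expectation of $\bigotimes_xM_x$ in $\chi\otimes\chi$, where
\[M_x=I+\frac\mu K\sum_aS^x_a\otimes S^x_a+\vartheta\sum_{w\text{ collision}}K^{-|w|}S^x_w\otimes(S^x_w)^*.\]
The set of collision words is invariant under reversal. The last term thus equals $\sum_jR_j\otimes R_j$, where the $R_j$ are the Hermitian real and imaginary parts of the matrices $(\vartheta K^{-|w|})^{1/2}S^x_w$. By \eqref{eq:two}, applied to the first nonzero letter,
\[\varrho:=\sum_j\|R_j\|^2\leq\delta,\qquad\sum_j\la R_j\ra^2\leq\delta/K\quad\text{in every state}.\]
Choose $j$ with probability $\|R_j\|^2/\varrho$, choose a uniform sign, and put $P_x=I\pm(\varrho/\delta)^{1/2}R_j/\|R_j\|$. (If $\varrho=0$, put $P_x=I$.) Then $P_x\geq0$, $\E\la P_x\ra^2\leq1+1/K$ in every state, and
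\[M_x=(1-\delta)\Big(I+\frac\mu{(1-\delta)K}\sum_aS_a^x\otimes S_a^x\Big)+\delta\,\E[P_x\otimes P_x].\]
The second term is separable, so it can be handled by conditioning, as in \cite{hm}. Let $J$ be the set of sites where it is used, and put $\chi'=\bigotimes_{x\in J}P_x^{1/2}\chi$. The other sites contribute at most $\|\chi'\|^4\exp(Ng_K(\mu/(1-\delta),1))$. Conditioning one site at a time gives $\E\|\chi'\|^4\leq(1+1/K)^{|J|}$. Averaging over $J$, we obtain
\begin{equation}\label{eq:Sprime}
\log\Sigma'\leq N\big(g_K(\mu/(1-\delta),1)+\delta\big).
\end{equation}

\emph{The sum $\Sigma(u)$ for small $u$.} Fix the collision sites and their words, and let $\alpha_i$ be the restriction of $a^i$ to these sites. The corresponding numbers $c_\omega$ are coefficients of the polynomial $\prod_i\partial^{\alpha_i}Y$. They belong to the monomials which avoid the collision sites and involve every other site at most once. Since $\sum_i|\alpha_i|\leq p\,\ell(\omega)$, orthogonality and Jensen's inequality give
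\begin{equation}\label{eq:small}
\begin{split}
\Sigma(\delta^p)&\leq\E_z\Big(\sum_\alpha\delta^{|\alpha|}|\partial^\alpha Y(z/\sqrt\mu)|^2\Big)^p\\
&=\E_z\Big(\E_{z'}|Y(z/\sqrt\mu+\sqrt\delta z')|^2\Big)^p\leq\|f\|^{2p}_{\sigma^2(1/\mu+\delta),p}.
\end{split}
\end{equation}

\emph{The sum $\Sigma(u)$ for large $u$.} Each pattern comes from $p^{s(\omega)}$ tuples. Put $\Lambda=\sigma^2\max(1,p/\mu)$ and $U_i=\bigcup_{l<i}\supp a^l$. Then
\[\Sigma(\sqrt K)\leq\sum_{a^1,\dots,a^p}\prod_i\Lambda^{|a^i|}K^{|U_i\cap\supp a^i|/2}|f_{a^i}|^2.\]
Apply \eqref{eq:apriori} with $\sigma_x=\Lambda\sqrt K$ on $U_p$ and $\sigma_x=\Lambda$ elsewhere. The sum over $a^p$ is at most $\exp((2\Lambda+\Lambda^2)(N+|U_p|))$. Since $|U_p|\leq\sum_{l<p}|a^l|$, the dependence on $U_p$ is absorbed by replacing $\Lambda$ with $\Lambda e^{2\Lambda+\Lambda^2}$. After $p$ such steps, we find $\log\Sigma(\sqrt K)\leq O(N)$.

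Finally, $1/\vartheta=(\delta^p)^{1-\theta}(\sqrt K)^\theta$ with $\theta=O(1/\log K)$. By H\"older's inequality and \eqref{eq:small},
\[\log\Sigma(1/\vartheta)\leq pN\,g\big(\sigma^2(1/\mu+\delta),p\big)+o(N).\]
Insert this and \eqref{eq:Sprime} into \eqref{eq:CS}, divide logarithms by $pN$, and let $K\to\infty$ and then $\delta\to0$.
\end{proof}

Next we use \eqref{eq:F2}, through Sections \ref{sec:quad} and \ref{sec:entropy}, to improve on hypercontractivity. In \eqref{eq:diag} the variance has to be divided by $p$. Here it will be enough to divide it by $4p^{1/3}$, up to error terms.

\begin{proposition}\label{prop:linear}
The quantity $\sup_{\sigma>0}g(\sigma)/\sigma$ is finite.
\end{proposition}
\begin{proof}
Let $p=2^{18}$ and $\tau=2^{-8}$, so that $64\tau^3=1/p$. We claim that there is an absolute constant $C$ such that, for all $\sigma>0$,
\begin{equation}\label{eq:hyper}
g(\tau\sigma,p)\leq g(\sigma)+\frac{g(p\sigma)}{4p^2}+C\sigma.
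\end{equation}
We may assume $g(\tau\sigma,p)>0$. Let $f$ be optimal for $(\tau\sigma,p)$. It has a homogeneous component $f^\circ$ with $\|f^\circ\|_{\tau\sigma,p}\geq\|f\|_{\tau\sigma,p}/(r+1)$. Since $\log(r+1)=o(N)$, this norm is at least $1$ for large $K$. By homogeneity,
\[2^{\deg f^\circ}\leq\|f^\circ\|^2_{2\tau\sigma,p}\leq\exp(Ng_K(p\sigma,1)).\]
Let $\delta$ be given by Theorem \ref{thm:cubic} for $\tau$ and $\eps=1/(8p^3)$. Put
\[F(z)=\frac{f^\circ(\sqrt{\tau\sigma}z)^p}{\|f^\circ\|_{\tau\sigma,p}^p},\qquad d=N\big(2p\,g_K(p\sigma,1)+64p^2\sigma/\delta\big).\]
Then $\deg F\leq d$, $d\to\infty$ and $d=O(N)$.

Let us check \eqref{eq:hyp}. The numerator of $F$ is the restriction of $G(z^1,\dots,z^p)=\prod_if^\circ(z^i)$ to the diagonal $z^i=\sqrt{\tau\sigma}z$. Under this restriction, $Q(\partial)$ corresponds to $\tau\sigma p\,\hat Q(\partial)$, where $\hat Q$ is the tensor product of $Q$ with the projection onto the constant vector of $\C^p$. It has the same two norms as $Q$.

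The polynomial $G$ is an average of unimodular multiples of $f^{\otimes p}\in\CC_{pr}$, with the variables multiplied by phases. Phases do not change the norms of $\hat Q$, so the bound of Proposition \ref{prop:deriv} holds for $G$. Together with \eqref{eq:diag}, it gives
\[\|Q(\partial)^jF\|_{1,1}\leq(64p^2\tau\sigma N)^j\exp\big(\tfrac12pNg_K(4p\tau\sigma,1)\big)\leq(\delta d)^je^d\]
for every admissible $Q$, once $K$ is large.

Theorem \ref{thm:cubic} now gives $h(\tau)\leq h(1)/p+\eps d$. By Proposition \ref{prop:compare} with $p'=1$,
\[\log\|f^\circ\|^2_{\tau\sigma,p}\leq\log\|f^\circ\|^2_{\sigma,1}+\eps d\leq Ng_K(\sigma,1)+\eps d,\]
which proves \eqref{eq:hyper}.

Combine \eqref{eq:hyper} with Proposition \ref{prop:power} for $\mu=\sigma/\tau$:
\[g(\sigma)\leq C\sigma+\frac{g(p\sigma)}{4p^2}+\frac{g(\sigma/\tau)}p.\]
Since $p\tau^2=4$, a bound $g(\sigma)\leq\alpha\sigma+\beta\sigma^2$ valid for all $\sigma$ implies $g(\sigma)\leq(C+\alpha/2)\sigma+\beta\sigma^2/2$. Starting from $(\alpha,\beta)=(2,1)$ and iterating, we obtain $g(\sigma)\leq2C\sigma$.
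\end{proof}

To identify the constant, we let $p$ tend to infinity.

\begin{proposition}\label{prop:largep}
For all $\sigma>0$, $\Gamma(\sigma):=\limsup_{p\to\infty}g(\sigma/p,p)\leq\sigma$.
\end{proposition}
\begin{proof}
Let $f$ be optimal for $(\sigma/p,p)$. Put $F(z)=f(\sqrt{\sigma/p}\,z)^p/\|f\|_{\sigma/p,p}^p$ and $L=p\sigma N$. With $\delta=K^{-1/2}$, we have
\[I+\delta(u_x+z_x)\cdot S^x=\delta(I+u_x\cdot S^x)+(1-\delta)\Big(I+\frac\delta{1-\delta}z_x\cdot S^x\Big),\]
and $\|I+u_x\cdot S^x\|\leq1+|u_x|+|u_x|^2$ for complex $u_x$, by \eqref{eq:F1}. Expand the product over sites and use the triangle inequality. Since $\delta\sum_x|u_x|\leq\sqrt N|u|$,
\[\|f(u+\cdot)\|_{\sigma/p,p}\leq\exp\Big(\sqrt N|u|+\delta|u|^2+\tfrac12Ng_K\Big(\frac\sigma{p(1-\delta)^2},p\Big)\Big).\]
By optimality of $f$, it follows that $\E_0|F(B_1+u)|^2\leq\exp(2\sqrt L|u|+2\sigma\delta|u|^2+o(N))$, uniformly in $u$.

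Let $\tau\leq1/256$ and $B'=B_{\tau+1/2}-B_\tau$. By the Cameron--Martin formula, for large $K$,
\[\E\,e^{2\re\la u,B'\ra}=e^{|u|^2/2}\,\E_0|F(B_1+u/2)|^2\leq\exp\big(\sqrt L|u|+|u|^2+o(N)\big).\]
Given $B_\tau=b$, the vector $B'$ has mean $\ol{v_\tau(b)}/2$. Let $\mathcal D(b)$ be the relative entropy of this conditional law with respect to the law of $B'$. The variational inequality for relative entropy, optimized over $u$, gives
\[\tfrac14\big(|v_\tau(b)|-\sqrt L\big)_+^2\leq\mathcal D(b)+o(N).\]
The mean of $\mathcal D(B_\tau)$ is a mutual information, bounded by $h(\tau+1/2)-h(1/2)\leq\tau h'(3/4)\leq4\tau h(1)$. Thus $\eta:=h(\tau)/\tau$ satisfies
\[\eta\leq h(1),\qquad\sqrt\eta\leq\sqrt{h'(\tau)}\leq\sqrt L+4\sqrt{\tau h(1)}+o(\sqrt N).\]
Fix $1<\lambda\leq2$. If $h(1)>16L$, then $\eta\leq h(1)/2$ for large $K$. Otherwise $\eta\leq(1+16\sqrt\tau)^2L+o(N)$. In both cases,
\[\lambda\eta-h(1)\leq(\lambda-1)(1+16\sqrt\tau)^2L+o(N).\]
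For large $p$, take $p'=\lfloor\sqrt p\rfloor$ and $\tau=\lambda p'/p$, so that $h(\tau)/p'=\lambda\eta/p$. Proposition \ref{prop:compare} yields
\[g(\sigma/p,p)\leq g\big(\sigma/(\lambda p'),p'\big)+(\lambda-1)(1+16\sqrt\tau)^2\sigma.\]
Letting $p\to\infty$, we get $\Gamma(\sigma)\leq\Gamma(\sigma/\lambda)+(\lambda-1)\sigma$. Since $\Gamma(\sigma)\leq2\sigma+\sigma^2$, iteration gives $\Gamma(\sigma)\leq\lambda\sigma$. Now let $\lambda\to1$.
\end{proof}

We can now state the main result of this section. It places no restriction on the sizes of the matrices or on the number of sites.

\begin{theorem}\label{thm:local-global}
For all $\sigma,\eps>0$ there are $K_0$ and $\kappa>0$ such that the following holds. For every $(K,\kappa)$-family $\F$ with $K\geq K_0$, every $r$, all $S^1,\dots,S^r\in\F$ and all unit vectors $\phi,\psi$,
\[\sum_{a\in\{0,\dots,K\}^r}\Big(\frac\sigma K\Big)^{|a|}\big|\la\phi,S^1_{a_1}\otimes\dots\otimes S^r_{a_r}\psi\ra\big|^2\leq\exp\Big((1+\eps)\frac{\sigma r}K\Big).\]
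\end{theorem}
\begin{proof}
Otherwise there is a sequence of families as above with $g(\sigma)\geq(1+\eps)\sigma$. By Proposition \ref{prop:linear}, $\alpha=\sup_sg(s)/s$ is finite. Proposition \ref{prop:power} with $\mu=ps$ gives $2g(s)\leq g(s/p,p)+\alpha s$. Letting $p\to\infty$ and using Proposition \ref{prop:largep}, we find $2\alpha\leq1+\alpha$. Hence $\alpha\leq1$, a contradiction.
\end{proof}

\section{Asymptotics of the regularized entropy}\label{sec:final}

\begin{theorem}\label{thm:main}
Let $T,\eps>0$. There is $k_0$ such that the following holds for every $k\geq k_0$, with $t=T/k^2$. Let $\Phi=\Phi_1,\dots,\Phi_l$ be a fixed number of independent Haar random channels with output dimension $k$, environment dimension $n$ and input dimension $\lfloor tkn\rfloor$. Almost surely, for all large $n$:
\begin{enumerate}
\item For every $r\geq1$ and all $i_1,\dots,i_r\in\{1,\dots,l\}$,
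\[H^{\min}(\Phi_{i_1}\otimes\dots\otimes\Phi_{i_r})\geq H_2^{\min}(\Phi_{i_1}\otimes\dots\otimes\Phi_{i_r})\geq r\big(\log k-(4+\eps)t\big).\]
\item For each single channel,
\[H_2^{\min}(\Phi_i)\leq\log k-(4-\eps)t,\qquad H^{\min}(\Phi_i)\leq\log k-(2-\eps)t.\]
\item For the conjugate pair,
\[H_2^{\min}(\Phi\otimes\ol\Phi)\leq2\log k-(T-\eps)t,\qquad H^{\min}(\Phi\otimes\ol\Phi)\leq2\log k-(\log T-1)t.\]
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to consider pure inputs $\psi$. Expand the output $\rho$ of the product channel in the basis of tensor products of $I,W_1,\dots,W_K$. With the tuples of Proposition \ref{prop:haar}, for a parameter $\eps'>0$,
\[k^r\trace\rho^2=\sum_a\big((2+\eps')^2t\big)^{|a|}\la\psi,S_a\psi\ra^2.\]
We have $t\leq T/K$, and $C_T/\sqrt K\to0$. Theorem \ref{thm:local-global} with $\sigma=(2+\eps')^2T$ thus gives the first item, if $\eps'$ is small and $k$ is large.

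The other two items follow from Theorem \ref{thm:known}; below, $o(1)$ refers to $k\to\infty$ after $n\to\infty$. Some output of $\Phi_i$ has a diagonal entry $1/k+\delta$, with $\delta=(2+o(1))\sqrt{t/k}$. Then $k\trace\rho^2\geq1+k\delta^2$. Since $k\delta\to0$, measuring this entry gives $\log k-H(\rho)\geq(\frac12+o(1))k\delta^2$. This proves the second item.

For the Bell output $Z$ of $\Phi\otimes\ol\Phi$, the limiting spectrum gives
\[2\log k-H_2(Z)=\frac{T^2+o(1)}{k^2},\qquad2\log k-H(Z)=\frac{(1+T)\log(1+T)-T+o(1)}{k^2}.\]
Since $(1+T)\log(1+T)>T\log T$, the third item follows.
\end{proof}

To pass to communication rates, let $\tilde\Phi$ be the Weyl extension of $\Phi$, as in \cite{shor}. It has an additional classical input, which selects one of the $k^2$ Weyl unitaries to be applied to the output. Write $\chi$ for the Holevo information and $\mathsf C$ for the classical capacity, which is its regularization.

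\begin{theorem}\label{thm:capacity}
Fix $T,\eps>0$, let $k$ be large enough, and let $\Phi,\Psi$ be independent Haar random channels as in Theorem \ref{thm:main}. Almost surely, for all large $n$:
\begin{enumerate}
\item If $T>8$, then $H_2^{\rm reg}(\Phi\otimes\ol\Phi)<H_2^{\rm reg}(\Phi)+H_2^{\rm reg}(\ol\Phi)$. If $T\geq e^9$, the same inequality holds for the von Neumann entropy.
\item The capacities of the Weyl extensions satisfy
\begin{gather*}
(2-\eps)t\leq\chi(\tilde\Phi)\leq\mathsf C(\tilde\Phi)=\mathsf C\big(\ol{\tilde\Phi}\big)\leq(4+\eps)t,\\
\mathsf C(\tilde\Phi\otimes\tilde\Psi)\leq2(4+\eps)t,\qquad\mathsf C\big(\tilde\Phi\otimes\ol{\tilde\Phi}\big)\geq(\log T-1)t.
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}
Regularization can only decrease the minimum output entropy, and $\Phi$ and $\ol\Phi$ have the same regularized entropies. The first item therefore follows from Theorem \ref{thm:main}. For the von Neumann entropy we use the last display of its proof, since $(1+T)\log(1+T)-T>8T$ when $T\geq e^9$.

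Every output of a product of $r$ Weyl extensions is a mixture of unitary rotations of outputs of the product of the original channels. Averaging over the classical inputs gives the maximally mixed state. The Holevo information of the product is thus $r\log k$ minus the minimum output entropy of the original product. The second item now follows from Theorem \ref{thm:main}.
\end{proof}

Let us comment on these results. First, the ratio between the capacity of the conjugate pair and the sum of the two capacities is at least $(\log T-1)/(8+2\eps)$, which is unbounded. For an independent pair, the same ratio is at most $(4+\eps)/(2-\eps)$, whatever $T$ is. In this regime, large violations do require the symmetry singled out in \cite{cn}, and no number of copies can replace it.

Second, for a real channel the regularized entropy of order $2$ is half the entropy of the conjugate pair \cite{gyz}. Theorem \ref{thm:main} shows that generic complex channels with $T>8$ behave differently. To first order in $t$, their regularized entropy of order $2$ is given by a single copy.

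Finally, our results have three limits. The threshold $k_0$ is not explicit. For the von Neumann entropy, we have not closed the gap between $2t$ and $4t$; we expect $2t$ to be the true value. The proof also needs $tk^2$ to stay bounded, so it leaves open the case where $t$ is fixed as $k$ grows, and the linear regime of \cite{cn}.

\end{document}
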